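# Proportional ranking for heterogeneous retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems are trained on data pooled from subpopulations whose identities are unrecorded and whose needs may conflict. We show that a single ranker can serve each subpopulation nearly as well as a model trained for that subpopulation alone, provided it returns a longer list. We also determine the cost. Given any training algorithm, we construct one ranker from $N$ pooled examples. On each subpopulation of mass $\alpha$, its recall at $\lambda r$ is within $\varepsilon$ of the recall at $r$ that the algorithm would achieve from $n$ examples of that subpopulation, whenever

$$\lambda\gtrsim \frac1{\alpha\varepsilon},\qquad n\lesssim \alpha N\min\Big\{1,\ \frac{\varepsilon\log(\alpha\varepsilon\lambda)}{\log(e/\alpha)}\Big\},$$

and $N$ is not too small. Both conditions are optimal up to constants. Neither depends on the number of labels, and we assume nothing about the distribution. For a model class of dimension $d$, a simple form of hard-example mining competes with every subpopulation's best model from a near-optimal $\tilde O(d/(\alpha\varepsilon))$ examples.

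## 1 Introduction

A retrieval model receives a query and orders a large catalogue of labels. Its training data usually mix many groups of users, who may issue different queries or want different answers to the same query. The groups are rarely recorded, and a model fitted to the pooled data may ignore the smaller ones.

Rawat et al. (2020) address this problem with doubly-stochastic mining (S²M), which trains on the hardest labels and examples of each minibatch. They relate S²M to the largest loss over all subpopulations of mass $\alpha$. This criterion holds every subpopulation to one common standard. Once a model misses an $\alpha$ fraction of the examples, those examples form a subpopulation with zero recall, and the criterion says nothing about any other group.

A group would rather compare the shared model with one built for that group alone. We therefore ask: *can one model, trained without group information, compete with the dedicated model of every latent subpopulation?*

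If the model outputs a single label this is impossible, since two groups may disagree about a query. A retrieval model, however, outputs a list, and the positions of a list can be shared. We show that they can be shared in proportion to mass, among all subpopulations at once. Our contributions are:

1. We characterise, up to constants, the list length and sample size needed to compete with an **arbitrary training algorithm** run on each subpopulation separately (Theorems 6 and 7). One learner with no tuning parameters attains the whole trade-off.
2. For a fixed model class, we compete with the best model of **all subpopulations simultaneously**, with optimal sample complexity. The same ranker matches the best aggregate recall of the class at every cutoff, with no increase in list length (Theorem 5).
3. We give a **mining algorithm** that achieves the simultaneous guarantee by repeatedly training on missed examples. Its sample size is optimal up to logarithms (Theorem 1). A variant with sampled negatives needs no optimisation oracle (Proposition 2).

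To interpret the first result, fix $\varepsilon$. With lists longer by a factor $O(1/\alpha)$, a subpopulation is served as if a dedicated model had been trained on an $\Omega(1/\log(e/\alpha))$ fraction of its examples. With lists longer by a factor polynomial in $1/\alpha$, that fraction becomes a constant. The rest of the distribution is arbitrary, so it may consist entirely of noise.

Proportional sharing is familiar from committee elections (Aziz et al., 2017; Cheng et al., 2020). Lists that cover the correct predictions of a classifier appear in multiclass learning (Cohen et al., 2025). We compare with these works in §4.6.

## 2 Background and notation

### 2.1 Multiclass retrieval

Examples $(x,y)\in\mathcal X\times[K]$, with $K\ge2$, are drawn independently from a distribution $D$. A *ranking* $\sigma$ is a permutation of $[K]$, where $\sigma(y)$ is the position of label $y$. A *ranker* $h$ assigns a ranking to each query, and $R_h(x,y)$ is the position it gives to $y$. The retrieval risk at cutoff $r$ under a distribution $Q$ is

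$$L_r(h;Q)=\Pr_{(x,y)\sim Q}\big(R_h(x,y)>r\big),$$

and recall is one minus this risk. A randomised ranker assigns a distribution over rankings to each query. Probabilities then include this draw.

The *hit set* of $h$ at cutoff $r$ is $F_{h,r}=\{(x,y):R_h(x,y)\le r\}$. The *dimension* of a class $\mathcal H$ of deterministic rankers is the VC dimension $d\ge1$ of $\{F_{h,r}:h\in\mathcal H,\ r\ge1\}$.

Throughout, $r$ and $\lambda$ are positive integers, $C$ is a universal constant that may change between uses, and $\log_+ t=\max\{0,\log t\}$. We assume the usual measurability conditions.

### 2.2 Latent subpopulations and worst-case risk

Following Rawat et al. (2020), the subpopulations of mass $\alpha$ are

$$\mathcal B(D,\alpha)=\{Q: D=\alpha Q+(1-\alpha)Q'\text{ for some distribution }Q'\}.$$

Equivalently, $\alpha Q\le D$. Membership may depend on the query, the label and unobserved variables.

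For a deterministic ranker, the worst-case risk over $\mathcal B(D,\alpha)$ equals $\min\{1,L_r(h;D)/\alpha\}$. It thus depends only on the aggregate risk, as Hu et al. (2018) and Zhai et al. (2021) observed for classification. On AmazonCat-13k, every aggregate risk reported by Rawat et al. exceeds $0.07$, so the worst-case risk is $1$ for all $\alpha\le0.07$.

### 2.3 Competing with dedicated models

We let each subpopulation choose its own comparator $h$, and allow our ranker $g$ a list that is $\lambda$ times longer. Define the *shortfall*

$$\mathrm{Sh}(g;h,r,\lambda)=\Pr_D\big(R_h\le r,\ R_g>\lambda r\big).$$

Since $\alpha Q\le D$, every $Q\in\mathcal B(D,\alpha)$ satisfies

$$L_{\lambda r}(g;Q)\le L_r(h;Q)+\mathrm{Sh}(g;h,r,\lambda)/\alpha. \tag{1}$$

The shortfall does not mention $Q$. Bounding it for every $h$ therefore protects all subpopulations at once.

## 3 Proportional mining

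### 3.1 Mining missed examples

Suppose we have an ordinary trainer for $\mathcal H$: given examples and a cutoff $r$, it returns a member of $\mathcal H$ with the largest empirical recall at $r$. Algorithm 1 calls this trainer on the examples that the current list misses. It accepts the resulting model if that model recovers enough examples to justify $r$ more positions.

> **Algorithm 1: Proportional mining**
>
> **Input:** resolution $\mu\in(0,1/2]$; independent minibatches $S_1,\dots,S_T$ of size $N_{\rm mb}$, where $T=\lceil\log_2(1/\mu)\rceil$.
>
> For each power of two $k\le K$, initialise the list $\Lambda_k(x)=\emptyset$ for all $x$. Then, for $i=1,\dots,T$, and within this for $r=1,2,4,\dots,k$:
>
> 1. Mine the examples $(x,y)\in S_i$ with $y\notin\Lambda_k(x)$.
> 2. Train $h\in\mathcal H$ on the mined examples at cutoff $r$.
> 3. If $F_{h,r}$ contains more than $N_{\rm mb}(1+i/T)(r/k+\mu)$ of them, add the top $r$ labels of $h(x)$ to $\Lambda_k(x)$ for every $x$, and return to step 1. Otherwise move to the next $r$.
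>
> **Output:** the ranker $\hat g$ that lists $\Lambda_1(x),\Lambda_2(x),\Lambda_4(x),\dots$ without repeats, followed by any remaining labels.

Each list is stored as the collection of accepted pairs $(h,r)$.

**Theorem 1.** *Let $\mathcal H$ have dimension $d$, and let $\delta\in(0,1/2)$. With a total of*

$$N=O\Big(\frac{\log^3(1/\mu)}{\mu}\Big(d\log\frac1\mu+\log\frac{\log (2K)}{\delta}\Big)\Big)$$

*examples, the following holds with probability at least $1-\delta$. Algorithm 1 calls the trainer $O(\mu^{-1}\log^2K)$ times, and*

$$\mathrm{Sh}(\hat g;h,r,\lambda)\le 24/\lambda+3\mu\qquad\text{for all }h\in\mathcal H,\ r,\ \lambda.$$

Take $\mu=\alpha\varepsilon/6$ and $\lambda\ge48/(\alpha\varepsilon)$. By (1), one deterministic ranker then satisfies

$$L_{\lambda r}(\hat g;Q)\le\inf_{h\in\mathcal H}L_r(h;Q)+\varepsilon\qquad\text{for all }Q\in\mathcal B(D,\alpha)\text{ and all }r. \tag{2}$$

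The sample size is the delicate part. A list may combine $1/\mu$ models, so uniform convergence over all such lists would call for about $d/\mu^2$ examples. Algorithm 1 may well overfit any one minibatch. We show, however, that the next minibatch repairs the damage at half the cost of the models that caused it. Logarithmically many repairs therefore suffice.

### 3.2 Sampling the labels

For linear scorers, stochastic updates can replace the trainer. Let $\phi(x,y)$ lie in the unit ball of a Hilbert space, and rank labels by $\langle w,\phi(x,y)\rangle$. Fix integers $k\le\bar K$ such that $m=kK/\bar K$ is an integer.

Start from $w=0$. For each of $N$ examples $(x,y)$, draw $\bar K$ labels uniformly with replacement and keep the $k$ with the highest scores. If all $k$ score at least as high as $y$, add $\phi(x,y)$ minus their mean feature vector to $w$. Let $\hat g$ use the weights held just before a uniformly random step. This mines labels as S²M does, but selects an example whenever it is missed.

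**Proposition 2.** *Let $\xi\ge0$. Suppose $u=\langle v,\phi\rangle$ is nonnegative and $\sum_y(u(x,y)-\xi)_+\le r$ for every $x$. Then every $Q\in\mathcal B(D,\alpha)$ satisfies*

$$\mathbb E\,L_m(\hat g;Q)\le Q(u<1/2)+\frac4\alpha\Big(\frac rm+\xi+\frac{2\|v\|}{\sqrt N}\Big).$$

*In particular, let $\psi(x,y)$ lie in a unit ball, and let $\phi$ be the feature map of the kernel $1/(2-\langle\psi,\psi'\rangle)$. Let $a$ be a unit vector such that, for each query, at most $r$ labels have $\langle a,\psi\rangle>0$. If $\gamma\in(0,1)$ and $m\ge12r/(\alpha\varepsilon)$, then $N=(2/(\alpha\varepsilon))^{O(1/\gamma)}$ steps give*

$$\mathbb E\,L_m(\hat g;Q)\le Q(\langle a,\psi\rangle<\gamma)+\varepsilon.$$

The vector $a$ may differ between subpopulations. The number of steps depends on neither $K$ nor the feature dimension.

## 4 The price of heterogeneity

We now set computation aside and determine what is statistically possible. We first treat a known distribution, then transfer the guarantee to learned rankers, and finally prove matching lower bounds.

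### 4.1 Warm-up: known label distribution

Fix a query with label distribution $p$. Let $\sigma_p$ sort the labels by decreasing probability, breaking ties by index. This ranking is already proportional.

**Lemma 3.** *For every ranking $\rho$ and all $r,\lambda$,*

$$\Pr_{y\sim p}\big(\sigma_p(y)>\lambda\rho(y)\big)\le\frac1\lambda,\qquad \Pr_{y\sim p}\big(\sigma_p(y)>r\big)\le\Pr_{y\sim p}\big(\rho(y)>r\big).$$

### 4.2 From known distributions to learned rankers

Without assumptions we cannot learn $p$. We only need, however, to pass the checks that $\sigma_p$ would pass. Call a positive function $\tau(\sigma,x,y)$ a *test* if $\mathbb E_{y\sim p}\,\tau(\sigma_p,x,y)\le1$ for all $x$ and $p$. By Lemma 3, the following are tests:

$$\tau_{h,\lambda,t}=\frac{1+t\,\mathbf 1\{\sigma(y)>\lambda R_h(x,y)\}}{1+t/\lambda}\qquad(t>0),$$

$$\tau'_{h,r,t}=1+t\big(\mathbf 1\{\sigma(y)>r\}-\mathbf 1\{R_h(x,y)>r\}\big)\qquad(0<t\le1/2).$$

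**Lemma 4.** *Give finitely many tests positive weights $\pi_\tau$ of total at most one. There is a rule for choosing a randomised ranker $g_s$ from the first $s-1$ examples such that, for every sequence of $M$ examples and every nonempty set $J$ of these tests,*

$$\sum_{\tau\in J}\frac{\pi_\tau}{\pi(J)}\sum_{s=1}^M\mathbb E_{\sigma\sim g_s(x_s)}\log\tau(\sigma,x_s,y_s)\le\log\frac1{\pi(J)}.$$

Applying this to a cover of $\mathcal H$ recovers both inequalities of Lemma 3, including their leading constants.

**Theorem 5.** *Let $\mathcal H$ have dimension $d\le N/4$, let $\delta\in(0,1/2)$, and put $\Delta=(d\log(N/d)+\log(1/\delta))/N$. There is a learner using $N$ examples whose randomised ranker $\hat g$ satisfies, with probability at least $1-\delta$, for all $h\in\mathcal H$, $r$ and $\lambda$,*

$$\mathrm{Sh}(\hat g;h,r,\lambda)\le\frac1\lambda+C\Big(\sqrt{\Delta/\lambda}+\Delta\Big),\qquad L_r(\hat g;D)\le L_r(h;D)+C\sqrt\Delta .$$

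Thus (2) holds for $\lambda\ge2/(\alpha\varepsilon)$ with

$$N=O\Big(\frac{d\log(e/(\alpha\varepsilon))+\log(1/\delta)}{\alpha\varepsilon}\Big).$$

The learner does not need to know $\alpha$. The second inequality compares equal cutoffs, so protecting the subpopulations costs no aggregate recall in the limit.

### 4.3 Competing with any training algorithm

Practical retrieval models need not come from a class of small dimension. Our main result therefore dispenses with the class. A *training algorithm* $\mathcal A$ is any map from finite samples to rankers. We write $\mathcal A(Q^n)$ for its output on $n$ independent examples from $Q$.

**Theorem 6.** *For every $\mathcal A$ and $N$, there is a learner using $N$ examples from $D$ whose randomised ranker $\hat g$ has the following property. Suppose $\alpha,\varepsilon\in(0,1]$ and positive integers $\lambda,n$ satisfy*

$$\lambda\ge\frac{100}{\alpha\varepsilon},\qquad N\ge\frac{100}{\alpha\varepsilon}\log\frac e{\alpha\varepsilon},\qquad n\le\frac{\alpha N}{100}\min\Big\{1,\frac{\varepsilon\log(\alpha\varepsilon\lambda)}{\log(e/\alpha)}\Big\}. \tag{3}$$

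*Then for every $D$, every $Q\in\mathcal B(D,\alpha)$ and every $r$,*

$$\mathbb E\,L_{\lambda r}(\hat g;Q)\le\mathbb E\,L_r(\mathcal A(Q^n);Q)+\varepsilon. \tag{4}$$

The learner depends on none of $\alpha,\varepsilon,\lambda,n,r$. The algorithm $\mathcal A$ need not tolerate even one example from outside $Q$. For this generality, our construction runs $\mathcal A$ on exponentially many subsamples.

### 4.4 Matching lower bounds

**Theorem 7.** *Let $\alpha\le1/4$ and $\varepsilon\le1/80$.*

*(a) Fix $\lambda,n,N$. Suppose that for every $K$, every finite $\mathcal X$ and every $\mathcal A$, some learner using $N$ examples satisfies (4) with $r=1$ for all $D$ and all $Q\in\mathcal B(D,\alpha)$. The learner may know all the parameters. Then*

$$n\le8\alpha N+2\qquad\text{and}\qquad n\log\frac1\alpha\le C\big(\log(2\lambda)+\alpha\varepsilon N\log_+(40\alpha\varepsilon\lambda)\big).$$

*(b) For all $d,\lambda\ge1$ there is a class of dimension $O(d)$ for which attaining (2) with probability at least $1/2$, for every $D$, requires*

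$$N\ge \frac{d}{C\alpha\varepsilon}\log\frac1{\alpha\varepsilon}.$$

If $\lambda\le1/(40\alpha\varepsilon)$, the second bound in (a) does not involve $N$. No amount of pooled data then matches a dedicated model trained on logarithmically many examples. The list length in Theorem 6 is therefore optimal.

Next suppose the first two conditions of (3) hold. Then

$$\log\lambda\le\log(\alpha\varepsilon\lambda)\log\frac e{\alpha\varepsilon}\le\frac{\alpha\varepsilon N}{100}\log(\alpha\varepsilon\lambda). \tag{5}$$

Substituting this into (a) shows that the third condition of (3) is necessary up to a constant. Finally, (b) shows that the sample size is optimal in Theorem 5, and optimal up to logarithms in Theorem 1.

### 4.5 Beyond one relevant label

A user may need several labels, or a diverse set of them. Let $y$ now be any nonempty family of nonempty acceptable label sets, closed under supersets. Redefine $\sigma(y)$ as the length of the shortest acceptable prefix of $\sigma$, and $R_h$ accordingly.

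**Lemma 8.** *For a distribution $p$ over such families, let $\sigma_p$ minimise $\mathbb E_{y\sim p}\log\sigma(y)$. Then $\Pr_{y\sim p}(\sigma_p(y)>\lambda\rho(y))\le8/\lambda$ for all $\rho$ and $\lambda$.*

Lemma 4 only needs $y$ to range over a finite set. Replacing $t/\lambda$ by $8t/\lambda$ in $\tau_{h,\lambda,t}$ therefore extends Theorem 6 and the shortfall bound of Theorem 5, with larger constants. Theorem 1 extends unchanged if we mine the examples outside all accepted hit sets.

### 4.6 Relation to existing work

Multi-group learning also gives each group its own comparator (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Okoroafor, 2026). It needs no longer lists, but the groups must be specified as functions of the query. List-decodable learning (Charikar et al., 2017) handles a latent $\alpha$ fraction by returning several models, under regularity assumptions on that fraction.

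The closest learning result we know is the label-space reduction of Cohen et al. (2025); see also Pabbaraju (2026). It uses subsample covers and multiplicative weights to build a list containing most correct predictions of a comparator. That list gains a hypothesis with every example processed, so its length grows with the dimension. Our factor $\lambda$ is independent of dimension and sample size, and one ranking handles all cutoffs and masses.

Greedy covering underlies justified representation (Aziz et al., 2017), and Skowron et al. (2017) study proportional rankings. Stable lotteries (Cheng et al., 2020) bound the fraction of voters who prefer an outsider to a committee of a given size. Cai and Zheng (2026) develop this idea for language models, given the population's preferences at each prompt. Kehne (2026) studies proportional committees from sampled ballots. Stouras et al. (2026) select greedy portfolios of retrievers, with an aggregate approximation guarantee. To our knowledge, none of these gives the trade-off (3) or the nearly linear dependence on $1/\mu$ in Theorem 1.

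Several of our tools are adaptations. Lemma 3 is a ranking analogue of competitive optimality in coding (Cover, 1991). Lemma 4 is defensive forecasting (Vovk et al., 2005), used in the spirit of outcome indistinguishability (Dwork et al., 2021). Lemma 8 adapts Nash welfare arguments (Fain et al., 2018). Proposition 2 combines the perceptron argument with the kernel of Shalev-Shwartz et al. (2011).

## 5 Conclusion and future work

One ranker can compete with the dedicated model of every latent subpopulation, and we have determined the list length and sample size this requires. Mining missed examples attains the guarantee for classes with an exact trainer. It remains open whether an approximate trainer gives the same sample size, and whether the extra logarithms in Theorem 1 can be removed.

## A Proofs

We use three standard facts.

**Sauer's lemma.** A class of VC dimension $d$ has at most $(en/d)^d$ traces on $n\ge d$ points.

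**Relative VC bounds** (Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\Pi$, and let $\hat D$ be the empirical measure of $n$ examples. With probability at least $1-8\Pi(2n)e^{-nt^2/4}$, every set $E$ in the class satisfies

$$D(E)-\hat D(E)\le t\sqrt{D(E)},\qquad \hat D(E)-D(E)\le t\sqrt{\hat D(E)}. \tag{6}$$

**Fano's inequality for lists.** If $\theta$ is uniform on $\Theta$, a list of at most $\ell<|\Theta|$ elements computed from $S$ contains $\theta$ with probability at most $(I(\theta;S)+\log2)/\log(|\Theta|/\ell)$.

### Proof of Theorem 1

Fix a level $k$. A *block* is a pair $(h,r)$ with $r$ a power of two, and its price is $r/k+\mu$. For a finite collection $B$ of blocks, let $c(B)$ be its total price and $F_B$ the union of its hit sets. Note that $|B|\mu\le c(B)$.

Let $B_i$ be the blocks accepted on $S_i$. Put $U_0=\emptyset$ and $U_i=U_{i-1}\cup F_{B_i}$. Also put $\theta_i=1+i/T\le2$ and $\eta=1/(8T)$.

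*Concentration.* Condition on $S_1,\dots,S_{i-1}$, which fixes $U_{i-1}$. For $j\ge1$, consider all sets

$$E=F_B\setminus(F_{B'}\cup U_{i-1}),\qquad |B|+|B'|=j.$$

They have at most $(j+1)(2eN_{\rm mb}/d)^{dj}$ traces on $2N_{\rm mb}$ points. Apply (6) with $t=\eta\sqrt{j\mu}$, and use $\sqrt{ab}\le(a+b)/2$. Writing $\hat D_i$ for the empirical measure of $S_i$, we obtain

$$D(E)\le(1+\eta)\hat D_i(E)+\eta j\mu,\qquad \hat D_i(E)\le(1+\eta)D(E)+\eta j\mu. \tag{7}$$

Let $\delta'=\delta/(T(1+\log_2K))$, and choose $N_{\rm mb}\ge d$ with

$$N_{\rm mb}\,\eta^2\mu/4\ge d\log(2eN_{\rm mb}/d)+\log(32/\delta').$$

This is possible with $TN_{\rm mb}$ of the stated order. Since $8(j+1)\le16^j$, the failure probability for a given $j$ is at most $(\delta'/2)^j$. Summing over $j$, $i$ and $k$, all instances of (7) hold with probability at least $1-\delta$. Assume that they do.

*Two inequalities.* The acceptance rule gives $\hat D_i(U_i\setminus U_{i-1})\ge\theta_ic(B_i)$. By (7),

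$$D(U_i\setminus U_{i-1})\ge\frac{\theta_i-\eta}{1+\eta}\,c(B_i)\ge(\theta_i-3\eta)\,c(B_i). \tag{8}$$

When the algorithm finishes with $S_i$, no block passes the acceptance test. For $r\le k$ this is because the mined set only shrinks, and for $r>k$ because the price exceeds one. Hence $\hat D_i(F_B\setminus U_i)\le\theta_ic(B)$ for every $B$. Applying (7) with $B'=B_i$ gives

$$D(F_B\setminus U_i)\le(\theta_i+3\eta)\,c(B)+\eta\, c(B_i). \tag{9}$$

*Halving.* Take $B=B_{i+1}$ in (9), and compare with (8) at index $i+1$. Since $\theta_{i+1}-\theta_i=8\eta$, we get $2\eta\,c(B_{i+1})\le\eta\,c(B_i)$. So the total price at least halves from one minibatch to the next.

The sets in (8) are disjoint and $\theta_i-3\eta\ge1$, so $\sum_ic(B_i)\le1$. Level $k$ therefore accepts at most $1/\mu$ blocks, and $|\Lambda_k(x)|\le k$ for all $x$. Moreover $c(B_T)\le2^{1-T}\le2\mu$. Now (9), applied to a single block, yields

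$$D(F_{h,r}\setminus U_T)\le3(r/k+\mu). \tag{10}$$

*Combining levels.* Fix arbitrary $h,r,\lambda$. If $\lambda r\ge K$, the shortfall is zero. Otherwise let $k$ be the largest power of two with $2k-1\le\lambda r$, so that $k>\lambda r/4$. Every label of $\Lambda_k(x)$ occupies one of the first $1+2+\dots+k=2k-1$ positions of $\hat g(x)$. Round $r$ up to a power of two, which is less than $2r$. Then (10) bounds the shortfall by $3(2r/k+\mu)\le24/\lambda+3\mu$.

Each level makes at most $1/\mu$ successful calls and $T(1+\log_2K)$ unsuccessful ones. This gives the bound on calls. ∎

### Proof of Proposition 2

Each update has norm at most $2$ and nonpositive inner product with the current $w$. The final weights therefore have norm at most $2\sqrt N$.

Let $I_s$ indicate an update at step $s$. The mean of $u$ over the $k$ retained labels is at most $\xi+k^{-1}\sum(u-\xi)_+$, where the sum runs over all $\bar K$ sampled labels. This bound has expectation at most $\xi+\bar Kr/(kK)=\xi+r/m$. Taking the inner product of the final weights with $v$ gives

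$$\frac1N\sum_s\mathbb E\big[I_s\,u(x_s,y_s)\big]\le\frac rm+\xi+\frac{2\|v\|}{\sqrt N}.$$

Suppose $y_s$ has position greater than $m$. Each sampled label then scores at least as high as $y_s$ with probability at least $k/\bar K$. A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$, so an update occurs with probability at least $1/2$. Since $u\ge0$, the expected $D$-probability of $\{u\ge1/2,\ R_{\hat g}>m\}$ is at most four times the displayed bound. The first claim follows from $\alpha Q\le D$.

For the second claim, put $\xi=\alpha\varepsilon/12$. There is a polynomial $P(z)=\sum_jc_jz^j$ of degree $\ell=O(\gamma^{-1}\log(1/\xi))$ that maps $[-1,1]$ into $[0,1]$, is at most $\xi$ on $[-1,0]$, and is at least $1/2$ on $[\gamma,1]$. This follows from Jackson's theorem and majority amplification (see Diakonikolas et al., 2010). As $P$ is bounded on $[-1,1]$, its coefficients have size $2^{O(\ell)}$.

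The kernel expands as $\sum_j2^{-j-1}\langle\psi,\psi'\rangle^j$. Hence $u=P(\langle a,\psi\rangle)$ equals $\langle v,\phi\rangle$ for some $v$ with $\|v\|^2\le\sum_j2^{j+1}c_j^2=2^{O(\ell)}$. This $u$ satisfies the hypotheses of the first claim, and $u<1/2$ implies $\langle a,\psi\rangle<\gamma$. Taking $N\ge(24\|v\|/(\alpha\varepsilon))^2$ completes the proof. ∎

### Proof of Lemma 3

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the sorted probabilities, padded with zeros. If the label with $\rho(y)=i$ has $\sigma_p(y)>\lambda i$, its probability is at most

$$p_{(\lambda i+1)}\le\frac1\lambda\sum_{j=\lambda(i-1)+1}^{\lambda i}p_{(j)}.$$

Summing over $i$ proves the first inequality. The second holds because the $r$ most likely labels have the largest total probability of any $r$ labels. ∎

### Proof of Lemma 4

Start with weights $W_1(\tau)=\pi_\tau$. At round $s$, for each query $x$, consider the finite game with payoff

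$$\Gamma(\sigma,y)=\sum_\tau W_s(\tau)\,\tau(\sigma,x,y).$$

For every $p$, the ranking $\sigma_p$ has $\mathbb E_{y\sim p}\Gamma(\sigma_p,y)\le\sum_\tau W_s(\tau)$. By the minimax theorem, some distribution $g_s(x)$ over rankings has $\mathbb E_{\sigma\sim g_s(x)}\Gamma(\sigma,y)\le\sum_\tau W_s(\tau)$ for every $y$. Update

$$W_{s+1}(\tau)=W_s(\tau)\;\mathbb E_{\sigma\sim g_s(x_s)}\tau(\sigma,x_s,y_s).$$

The total weight never increases, so

$$\sum_{\tau\in J}\frac{\pi_\tau}{\pi(J)}\prod_{s=1}^M\mathbb E_{\sigma\sim g_s(x_s)}\tau(\sigma,x_s,y_s)\le\frac1{\pi(J)}.$$

Take logarithms. Then apply Jensen's inequality to the average over $J$ and to each expectation over $\sigma$. ∎

The next two proofs split the data into two halves of size $M=\lfloor N/2\rfloor\ge N/3$. The first half determines the tests. We run Lemma 4 on the second half, and let $\hat g$ be the uniform mixture of $g_1,\dots,g_M$. Write

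$$\ell_s(h,\lambda)=\Pr_{\sigma\sim g_s(x_s)}\big(\sigma(y_s)>\lambda R_h(x_s,y_s)\big).$$

Since $\log(1+t/\lambda)\le t/\lambda$,

$$\mathbb E_{\sigma\sim g_s(x_s)}\log\tau_{h,\lambda,t}(\sigma,x_s,y_s)\ge\ell_s(h,\lambda)\log(1+t)-t/\lambda. \tag{11}$$

Let $\bar\ell_s$ be the expectation of $\ell_s$ given all earlier examples. For any $h$ determined by the first half,

$$\frac1M\sum_s\bar\ell_s(h,\lambda)=\Pr_D(R_{\hat g}>\lambda R_h). \tag{12}$$

### Proof of Theorem 5

We may assume $\Delta\le1/4$. Note that $N\Delta\ge\log N$.

*A cover.* For each trace of the hit sets on the first half, keep one pair $(h',r')$ that realises it with the smallest cutoff. There are at most $(eN/d)^d$ such representatives. Apply (6) to differences of two hit sets. With probability at least $1-\delta/2$, every $(h,r)$ and its representative satisfy

$$r'\le r,\qquad D(F_{h,r}\setminus F_{h',r'})\le C\Delta. \tag{13}$$

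For each representative, use the test $\tau'_{h',r',\sqrt\Delta}$ and the tests $\tau_{h',\lambda,t_\lambda}$ for $\lambda\le N$, where $t_\lambda=\min\{1,\sqrt{\lambda\Delta}\}$. Give all tests equal weight. The logarithm of their number is at most $CN\Delta$.

*Shortfall.* Fix a representative and $\lambda\le N$, and write $t=t_\lambda$. Apply Lemma 4 to the single test $\tau_{h',\lambda,t}$. By (11) and $\log(1+t)\ge t/(1+t)$,

$$\frac1M\sum_s\ell_s\le\frac{1+t}\lambda+\frac{C\Delta}t.$$

As $\ell_s\in[0,1]$, the process $\exp\big(\sum_s[(1-e^{-t})\bar\ell_s-t\ell_s]\big)$ is a supermartingale. Apply Markov's inequality, a union bound over the tests, and $1-e^{-t}\ge t/(1+t)$. With probability at least $1-\delta/4$, for all representatives and all $\lambda\le N$, (12) gives

$$\Pr_D(R_{\hat g}>\lambda R_{h'})\le\frac{(1+t)^2}\lambda+\frac{C\Delta}t\le\frac1\lambda+C\Big(\sqrt{\Delta/\lambda}+\Delta\Big).$$

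For $\lambda>N$, the bound at $\lambda=N$ applies and is at most $C\Delta$. By (13), the shortfall against $(h,r)$ exceeds this probability by at most $C\Delta$.

*Aggregate risk.* We have $\log(1+tz)\ge tz-t^2$ for $|z|\le1$ and $t\le1/2$. Lemma 4 for $\tau'_{h',r',\sqrt\Delta}$ therefore bounds the average excess loss of $g_s$ over $h'$, at cutoff $r'$, by $C\sqrt\Delta$. By Azuma's inequality and a union bound, with probability at least $1-\delta/4$ every representative satisfies

$$L_{r'}(\hat g;D)\le L_{r'}(h';D)+C\sqrt\Delta.$$

Finally, (13) gives $L_r(\hat g;D)\le L_{r'}(\hat g;D)$ and $L_{r'}(h';D)\le L_r(h;D)+C\Delta$. ∎

### Proof of Theorem 6

*The learner.* For each nonempty $I\subseteq[M]$, let $h_I$ be the output of $\mathcal A$ on the first-half examples indexed by $I$. If $\mathcal A$ is randomised, draw its seeds now. Put $\omega(j)=1/(j(j+1))$. Use all tests $\tau_{h_I,\lambda,t}$ with $\lambda,t\in[K]$, with weights

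$$\omega(|I|)\,\omega(\lambda)\,\omega(t)\Big/\binom M{|I|}.$$

These weights sum to at most one.

*The weight of a subpopulation.* Fix parameters satisfying (3), and fix $Q$. We may assume $\lambda<K$, since otherwise $L_{\lambda r}(\hat g;Q)=0$. Generate each example by choosing $Q$ with probability $\alpha$ and $Q'$ otherwise. Let $G\subseteq[M]$ index the first-half examples drawn from $Q$. By the Chernoff bound,

$$\Pr(|G|<\alpha M/2)\le e^{-\alpha M/8}\le e^{-4/\varepsilon}\le\varepsilon/2.$$

Condition on a set $G$ with $|G|\ge\alpha M/2$. By (3), $|G|\ge n$. Put $t=\lfloor\alpha\varepsilon\lambda\rfloor$, and let $J$ consist of the tests $\tau_{h_I,\lambda,t}$ with $I\subseteq G$ and $|I|=n$. We have

$$\binom{|G|}n\Big/\binom Mn\ge\Big(\frac{|G|}{eM}\Big)^n\ge\Big(\frac\alpha{2e}\Big)^n.$$

Also $1/\omega(n)\le3^n$ and $1/\omega(t)\le1/\omega(\lambda)\le\lambda^3$. Using (3) and (5),

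$$\log\frac1{\pi(J)}\le3n\log\frac e\alpha+6\log\lambda\le\frac{9}{100}\,\alpha\varepsilon N\log(\alpha\varepsilon\lambda).$$

*The comparison.* Let $I$ be uniform among the $n$-subsets of $G$. It is independent of the second half. Apply Lemma 4 to $J$, use (11), and take expectations using (12). Since $\log(1+t)\ge\log(\alpha\varepsilon\lambda)\ge\log100$,

$$\mathbb E\Pr_D(R_{\hat g}>\lambda R_{h_I})\le\frac{t/\lambda+M^{-1}\log(1/\pi(J))}{\log(1+t)}\le\alpha\varepsilon\Big(\frac1{\log100}+\frac{27}{100}\Big)\le\frac{\alpha\varepsilon}2.$$

This probability bounds the shortfall against $h_I$ at every cutoff. Given $G$ and $I$, the examples indexed by $I$ have law $Q^n$. Hence (1) gives

$$\mathbb E\big[L_{\lambda r}(\hat g;Q)\mid G\big]\le\mathbb E\,L_r(\mathcal A(Q^n);Q)+\varepsilon/2.$$

The event $|G|<\alpha M/2$ contributes at most a further $\varepsilon/2$. ∎

### Proof of Theorem 7

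Each construction has a uniformly random hidden parameter $\theta$. A failure on average over $\theta$ implies a failure for some fixed $\theta$.

**Part (a), first bound.** Let $m=\lceil4\alpha N\rceil$, $K=4\lambda$ and $\theta\in[K]^m$. Let $Q$ be uniform on the examples $(i,\theta_i)$ for $i\in[m]$. Let $D$ mix $Q$, with weight $\alpha$, and the fixed example $(0,1)$.

A test query from $Q$ occurs in the pooled sample with probability at most $\alpha N/m\le1/4$. If it does not occur, its label is uniform given the sample. The learner's expected recall at $\lambda$ is thus at most $1/2$.

Let $\mathcal A$ memorise its examples. If $n\ge2m$, its expected recall at $1$ is at least $1-e^{-2}>1/2+\varepsilon$. Hence $n<2m\le8\alpha N+2$.

**Part (a), second bound.** We arrange for the subpopulation's queries to carry information about $\theta$ that disappears when the data are pooled. Put

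$$q=5\varepsilon,\qquad K_0=4\lambda,\qquad p=\max\{1/K_0,\,2\alpha q\},$$

$$\kappa=\frac p2\log(pK_0)=5\alpha\varepsilon\log_+(40\alpha\varepsilon\lambda).$$

Take $K>4\lambda/\varepsilon$, and let $\theta$ range over a set $\Theta$ of size $\lceil64\lambda\exp(8(N\kappa+\log2))\rceil$. The distribution $D_\theta$ has two equally likely types of example:

- The query is a uniformly random map $u:\Theta\to[K_0]$. The label is $u(\theta)$ with probability $p$, and is otherwise uniform on $[K_0]\setminus\{u(\theta)\}$.
- The query is a subset $v\subseteq\Theta$ containing each element independently with probability $2\alpha$. The label is uniform on $[K]$.

Let $E_1$ be the event that an example has the first type and $y=u(\theta)$. Let $E_2$ be the event that it has the second type and $\theta\in v$. These events are disjoint, with probabilities $p/2\ge\alpha q$ and $\alpha$. Therefore

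$$Q_\theta=q\,D_\theta(\cdot\mid E_1)+(1-q)\,D_\theta(\cdot\mid E_2)$$

belongs to $\mathcal B(D_\theta,\alpha)$.

*The dedicated algorithm.* Suppose $n\log(1/\alpha)\ge4\log(8|\Theta|)$. Let $\mathcal A$ intersect the subsets in its sample. If one element $\theta'$ remains, it ranks $u(\theta')$ first on each query $u$.

By Markov's inequality, at least $n/2$ of its examples are subsets, except with probability $2q\le1/8$. In that case some wrong element survives with probability at most

$$|\Theta|(2\alpha)^{n/2}\le|\Theta|\alpha^{n/4}\le1/8.$$

So $\mathcal A(Q_\theta^n)$ has expected recall at least $3q/4$ at cutoff $1$.

*The pooled learner.* Let $D_0$ be defined as above with $p=1/K_0$. It does not depend on $\theta$, and $\mathrm{KL}(D_\theta\|D_0)\le\kappa$. The pooled sample $S$ therefore satisfies $I(\theta;S)\le N\kappa$.

Let $w$ be the posterior given $S$. Call an element of $\Theta$ *heavy* if its posterior probability exceeds $1/(64\lambda)$, and *light* otherwise. There are at most $64\lambda$ heavy elements. By Fano's inequality, $\theta$ is heavy with probability at most $1/8$.

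Fix $S$. Under $D_\theta(\cdot\mid E_1)$, a fresh query $u$ is uniform whatever the value of $\theta$. For $y\in[K_0]$, let $V_y$ be the posterior mass of the light elements that $u$ maps to $y$. Then

$$\mathbb E_uV_y\le\frac1{K_0},\qquad \sum_y\mathrm{Var}_u(V_y)\le\sum_{\theta'\text{ light}}w_{\theta'}^2\le\frac1{64\lambda}.$$

By Cauchy–Schwarz, the sum of any $\lambda$ of the $V_y$ is at most

$$\frac{\lambda}{K_0}+\Big(\lambda\sum_y(V_y-\mathbb E_uV_y)^2\Big)^{1/2},$$

which has expectation at most $1/4+1/8$. Adding the heavy case, the learner's first $\lambda$ labels contain $u(\theta)$ with probability at most $1/2$.

Its expected recall on $Q_\theta$ is thus at most $q/2+\lambda/K$. It trails $\mathcal A$ by at least $q/4-\lambda/K>\varepsilon$, contradicting (4). Hence $n\log(1/\alpha)<4\log(8|\Theta|)$, which gives the stated bound.

**Part (b).** Let $m=\lfloor d/(4\alpha\varepsilon)\rfloor$ and $K\ge8\lambda/\varepsilon$, with queries $0,1,\dots,m$. Let $\mathcal H$ contain the rankers that use the order $1,\dots,K$ except on at most $d$ queries, where one label moves to the front. Each hit set differs from a set $\{y\le r\}$ in at most $2d$ examples. So there are at most $(j+1)\sum_{i\le2d}\binom ji$ traces on $j$ points, and the dimension is $O(d)$.

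Let $\theta\in[K]^m$. Under $D$, with probability $1/2$ the query is $0$ and the label is uniform. Otherwise the example is $(i,\theta_i)$ for a uniform $i\in[m]$.

For $I\subseteq[m]$ of size $d$, let $Q_I$ give mass $2\varepsilon/d$ to each $(i,\theta_i)$ with $i\in I$. It gives its remaining mass to query $0$ with a uniform label. Then $Q_I\in\mathcal B(D,\alpha)$, and some $h\in\mathcal H$ has recall at least $2\varepsilon$ on $Q_I$ at cutoff $1$.

Suppose $N\le m\log(m/(16d))$. The number of unseen queries in $[m]$ has mean at least $me^{-N/m}\ge16d$. Its variance is at most its mean, because the events of being unseen are negatively correlated. By Chebyshev's inequality, at least $d$ queries are unseen with probability at least $3/4$.

Let $I$ consist of the first $d$ of them. Given the sample, the learner's recall on $Q_I$ at cutoff $\lambda$ has mean $\lambda/K\le\varepsilon/8$. It is therefore below $\varepsilon$ with probability at least $7/8$. So (2) fails with probability at least $5/8$.

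Attaining (2) thus requires $N>m\log(m/(16d))$. Since $m\ge d/(8\alpha\varepsilon)$ and $\alpha\varepsilon\le1/320$, the claim follows. ∎

### Proof of Lemma 8

We may assume $\lambda>8$. Put $m=\lfloor\lambda/3\rfloor\ge3$. Form a ranking $\sigma'$ by placing the labels of $\rho$, in order, in positions $m,2m,3m,\dots$, and the labels of $\sigma_p$, in order, in the other positions. Then delete repeats and gaps.

The first $i$ labels of $\rho$ lie within the first $mi$ positions of $\sigma'$. The first $j$ labels of $\sigma_p$ lie within the first $jm/(m-1)$ positions. Since acceptable families are closed under supersets,

$$\sigma'(y)\le\min\Big\{m\rho(y),\ \frac m{m-1}\sigma_p(y)\Big\}.$$

Let $P=\Pr_{y\sim p}(\sigma_p(y)>\lambda\rho(y))$. The optimality of $\sigma_p$ gives

$$0\le\mathbb E\log\frac{\sigma'(y)}{\sigma_p(y)}\le\log\frac m{m-1}-P\log\frac\lambda m\le\frac1{m-1}-P.$$

Finally, $\lambda\le3m+2\le8(m-1)$, so $P\le8/\lambda$. ∎
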